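# Exact Conic Representation of Continuous-Time Constraint Violation in Convex Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive convexification enforces path constraints between grid nodes by bounding the integral of their squared violation. In convex problems this bound is a convex constraint, but it has been regarded as inaccessible to conic solvers. We ask when it has an exact conic representation. We prove that $p\mapsto\int_0^1\max\{p,0\}^2dt$ is semidefinite representable on univariate polynomials of every degree. Hence, for polynomial trajectories with affine or convex quadratic path constraints, the violation bound has an exact semidefinite representation whose size is independent of the tolerance. The proof combines: (i) sums of squares in tensor products of real closed fields; (ii) a decomposition of the violation into clusters; and (iii) a doubly substochastic assignment between clusters. We also establish two limits. Second-order cones already fail for cubic trajectories, and an observable nonzero eigenvalue can exclude every semidefinite representation. The positive result is an existence theorem, with no explicit bound on the size.

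## 1 Introduction

Direct methods for trajectory optimization can violate path constraints between grid nodes. Elango et al. [1] control this by requiring the integrated squared violation on each interval to be at most $\epsilon>0$, and later work retains this device [2,3]. For convex problems, the abstract of [1] states that the resulting constraint cannot be expressed through the canonical cones of convex solvers. The body of that paper observes only that no such expression is available, and applies the prox-linear method instead. We ask whether one exists.

Existing results fall into three groups. (i) For $\epsilon=0$ and polynomial trajectories, semidefinite representations are known [4,5], with sharp block sizes [6,7]. (ii) Norm bounds on densities can be described by infinitely many moment conditions [8]. (iii) General existence theorems cover smooth, positively curved bodies [9,10] and convex hulls of curves [11]. None applies here. The violation integral is not smooth at tangencies, and it vanishes on a full-dimensional cone. Convexity and semialgebraicity alone do not suffice [12,13].

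We show that an exact semidefinite representation exists for polynomial trajectories of every degree. The difficulty is that several small violations, of very different widths and heights, can occur arbitrarily close together.

The proof uses Scheiderer's tensor criterion [14], with fractional powers as in [13]. The clusters and their frames are modeled on bubble decompositions for Sobolev inequalities [15,16]. The final summation follows a standard proof of von Neumann's trace inequality [17]. The induction in Appendix A is familiar from the study of roots of polynomials [18].

## 2 Problem Formulation

This section states the constraint and the main result.

### 2.1 Notation

We write $p_+=\max\{p,0\}$, and $\mathcal P_d$ for the real polynomials of degree at most $d$. The norm of a function is its $L^2$ norm. A set is *conic representable* if it is a linear image of the solution set of finitely many linear matrix inequalities. This covers the zero, nonnegative, second-order and semidefinite cones. Second-order cone representability is equivalent to representability with blocks of size at most two [7, Prop. 7].

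### 2.2 Constraint Reformulation

Rescale a grid interval to $[0,1]$, and let $y(t)$ collect the state and control. The constraint in [1, Sec. 5] is, up to a constant factor,

$$\xi=\int_0^1\Big(\sum_i g_i(t,y(t))_+^2+\sum_j h_j(t,y(t))^2\Big)dt\le\epsilon. \tag{1}$$

**Assumption 1.** The trajectory $y$ is a polynomial of bounded degree in $t$ and is affine in the decision variables. Each $h_j$ is affine in $y$. Each $g_i$ equals $|C_i(t)y|^2+c_i(t)^\top y+d_i(t)$, with polynomial coefficients.

The first condition holds for time-invariant nilpotent dynamics with polynomial controls.

**Theorem 2.** For every $d$, the function $\Phi(p)=\int_0^1p_+^2\,dt$ has a conic representable epigraph over $\mathcal P_d$.

**Corollary 3.** Under Assumption 1, constraint (1) is conic representable, with size independent of $\epsilon$.

*Proof.* The terms in $h_j$ are convex quadratics. Since $\Phi$ is monotone, each $g_i$ may be replaced by an auxiliary polynomial $p_i\ge g_i$ on $[0,1]$. By a Schur complement, this condition says that a univariate matrix polynomial, affine in the variables, is positive semidefinite on $[0,1]$. Such conditions are conic representable [19]. Apply Theorem 2. ∎

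## 3 Sums of Squares over Real Closed Fields

This section reduces Theorem 2 to an inequality between two polynomials with infinitesimal violations.

### 3.1 Order Estimates

Let $R\supseteq\mathbb R$ be real closed. Let $\mathbb B$ be its ring of elements bounded by real numbers, and $\mathfrak m$ its ideal of infinitesimals. A superscript $\circ$ denotes the standard part. We write $\alpha\lesssim\alpha'$ if $\alpha/\alpha'$ is bounded, and $\alpha\ll\alpha'$ if it is infinitesimal.

We work in $R\otimes_{\mathbb R}R$ and its complexification. Quantities derived from a polynomial $p$ lie in the first factor, and those derived from $q$ lie in the second. Thus $\int pq_+=\sum_kp_k\otimes\int t^kq_+$. We write $\theta\succeq0$ if $\theta$ is a sum of squares.

We use the following criterion [14, Thm. 3.10, Cor. 3.19]. A closed convex semialgebraic set $K$ is conic representable if and only if, for every $R$, every affine $f\ge0$ on $K_R$ and every $a\in K_R$, the tensor $f(a)$ is a sum of squares. Here $f$ and $a$ are placed in different factors. Blocks of size two suffice if and only if squares of tensors of rank at most two suffice.

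For $E\succeq0$, write $\theta=O(E)$ if $CE\pm\theta\succeq0$ for some real $C$, and $\theta=o(E)$ if this holds for every real $C>0$. Complex tensors are treated by real and imaginary parts. The statement $f=O(\sqrt E)$ means $|f|^2=O(E)$, and likewise for $o$. Three rules are used throughout.

- **(R1)** An element of $\mathbb B\otimes\mathbb B$ with positive standard part is $\succeq0$ [14, Prop. 3.5]. Hence bounded tensors are $O(1)$, and infinitesimal ones are $o(1)$.
- **(R2)** Estimates add and multiply. For products, expand $(E+\theta)(E'+\theta')+(E-\theta)(E'-\theta')$, or complete a square.
- **(R3)** A *power sum* is a finite combination of rational powers of one positive variable. A real matrix of power sums that is pointwise positive semidefinite is a sum of matrix squares [20]. A scalar power sum over one factor that is nonnegative on $(0,r]$, with $r>0$ real, is $\succeq0$ at every positive infinitesimal of the other factor. The latter follows by factoring it.

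**Lemma 4.** Let $f$ be continuous on $[0,\infty)$, with $f(W)/W^m\to0$ at infinity. For every $\eta>0$ and nonempty open $I\subset(0,m)$, some real power sum with exponents in $I$ approximates $f-f(0)$ within $\eta(1+W)^m$.

*Proof.* A finite measure on $(0,\infty)$ annihilating all $W^\beta/(1+W)^m$, $\beta\in I\cap\mathbb Q$, has a holomorphic Mellin transform vanishing on $I$. It is therefore zero. Apply Hahn–Banach. ∎

**Lemma 5.** Let $p,q\in\mathbb B[t]$ have the same standard part, positive somewhere in a nondegenerate compact real interval $J$. Put $E=\sum_k(p_k-q_k)^2$. Then, for some real $\delta>0$,

$$\int_J(p_+^2+q_+^2-2pq_+)\succeq\delta E.$$

*Proof.* See Appendix A. ∎

### 3.2 Reduction

**Proposition 6.** Let $p,q\in\mathbb B[t]$ vanish at $0$, with $p^\circ,q^\circ<0$ on $(0,1]$. Then

$$\int_0^1pq_+\preceq\|p_+\|\,\|q_+\|. \tag{2}$$

*Proof of Theorem 2, given Proposition 6.* We first extend (2) to all $p,q$. Scale both to have bounded coefficients and nonzero standard parts. Cut $[0,1]$ into real intervals on which $p^\circ q^\circ$ vanishes at most at one endpoint, and nowhere else. Nonzero vectors in different factors satisfy

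$$|b||b'|-b\cdot b'=\tfrac12|b||b'|\,\big|b/|b|-b'/|b'|\big|^2\succeq0. \tag{3}$$

It therefore suffices to treat each interval, according to the signs in its interior.

- If $p^\circ,q^\circ>0$, normalize $\|p_+\|=\|q_+\|=1$. Use Lemma 5 if the standard parts then agree, and (R1) otherwise.
- If $p^\circ<0<q^\circ$, then $-\int pq_+\succeq0$ by (R1).
- If $q^\circ<0<p^\circ$ and $q_+\ne0$, the moments of $q_+/\|q_+\|$ are infinitesimal. Use (R1).
- If $p^\circ,q^\circ<0$, rescale to $[0,1]$ with the possible zero at $0$. The substitution $p\mapsto\sqrt3\,t\,p(t^3)$, applied also to $q$, preserves both sides of (2). Use Proposition 6.

Now let $M$ be the set of moment vectors, up to order $d$, of functions $\phi\ge0$ with $\|\phi\|\le1$. It is compact, convex and semialgebraic, with support function $\|p_+\|$. Its boundary points are $0$ and the moment vectors of $q_+/\|q_+\|$. By (2) and the criterion, $M$ is conic representable. So are its support function [14, Cor. 1.9] and the square of that function. ∎

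## 4 Violation Clusters and Assignment Weights

This section reduces Proposition 6 to two lemmas.

### 4.1 Clusters and Frames

The set where $p>0$ in $[0,1]$ is a finite union of infinitesimal intervals. Take a longest one, of length $v$ and containing a point $c$. The intervals at distance $\lesssim v$ from $c$ form a *cluster*. Repeat with the remaining intervals.

At most one cluster has $c\lesssim v$. It is the *boundary cluster*, with index $0$. The others are *interior*.

The *mass* $b$ of a cluster is the norm of $p_+$ over it. Set

$$\hat p(s)=v^{1/2}p(c+vs)/b,\qquad a=c+\mathrm iv.$$

For the boundary cluster, use $\hat p(s)=v^{1/2}p(vs)/b$ on $s\ge0$, and put $c=v$. The function $\hat p_+$ is always restricted to its cluster. By construction,

$$|a_j-a_l|\gg v_j+v_l\qquad(j\ne l). \tag{4}$$

The *profile* $\hat p^\circ$ has a compactly supported positive part of norm one. Its degree counts the complex roots of $p$ at distance $\lesssim v$ from $c$, which we assign to the cluster. An interior profile has even degree $2n_j\ge2$ and negative leading coefficient. The boundary profile has degree $n_0\ge2$, because $p(0)=0$.

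Define $\mathcal C[f,\psi](X,W)=\int f(X+Ws)\psi(s)\,ds$, with $X=0$ for boundary profiles. Two profiles $f,g$ of the same type satisfy

$$1-W^{1/2}\mathcal C[f,g_+]\ge\tfrac12\big\|f_+-W^{-1/2}g_+((\cdot-X)/W)\big\|^2. \tag{5}$$

When $f=g$, both sides have a nondegenerate zero at $(0,1)$, since $\dot f$ and $f/2+s\dot f$ are linearly independent.

We now adjust the frames $(c,v)$, for both $p$ and $q$. Fix one representative in each class of profiles under changes of frame, and make every profile a representative. Next, move the frame infinitesimally to a local maximizer of $W^{1/2}\mathcal C[\hat p,\hat p^\circ_+]$. This function is then stationary at $(0,1)$.

Clusters of $p$ and $q$ are *matched* if their types and profiles agree. Put $Z=X+\mathrm i(W-1)$ and

$$U=(1+X^2+W^2)^{(\deg f)/2-1}\cdot\begin{cases}|Z|^2&\text{if matched,}\\1+X^2+W^2&\text{otherwise.}\end{cases}$$

The left side of (5) vanishes only in the matched case, at $(0,1)$. Moreover, $\mathcal C$ is bounded above and has a negative definite leading form. Hence, for large real $C_0>1$ and small $\delta_0>0$,

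$$\min\{W^{-1/2},C_0\}-\mathcal C[f,g_+]\ge\delta_0U. \tag{6}$$

For a matched pair, let $\Delta=1-\int\hat p\,\hat q_+$, and let $\nabla[f,\psi]$ be the gradient of $W^{1/2}\mathcal C[f,\psi]$ at $(0,1)$. Integration by parts gives $\nabla[\hat q,\hat q_+]=0$. The choice of frames then gives $\nabla[\hat p,\hat q_+]=\nabla[\hat p-\hat q,\hat q_+-\hat q^\circ_+]$. By Lemma 5,

$$\Delta\succeq0,\qquad\Delta=o(1),\qquad\nabla[\hat p,\hat q_+]=o(\sqrt\Delta). \tag{7}$$

### 4.2 Weights

Call a real root of $p$ *outer* if it lies outside $(0,1]$ and belongs to no cluster. Unassigned roots in $(0,1]$ have even multiplicity. Thus

$$-p=\mu\,p_0L_1Q,\qquad Q=|h_0|^2\prod_{j\ge1}p_j. \tag{8}$$

Here $\mu>0$, each $p_j$ is the monic factor of cluster $j$, and $L_1$ is the product of the outer factors, each signed positively on $(0,1]$. The polynomial $h_0$ is monic and complex. Without a boundary cluster, take $p_0=1$ and omit all other terms with index $0$.

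Consider a cluster of $q$ with frame $(x,w)$, and put $z=x+\mathrm iw$. If it is interior, pair it with every cluster of $p$. Otherwise, pair it only with the boundary cluster of $p$. For each pair set

$$X_j=(x-c_j)/v_j,\qquad W_j=w/v_j,\qquad Z_j=(z-a_j)/v_j.$$

Let $H_j$ be $h_0(z)\prod_{l\ge1,\,l\ne j}(z-a_l)^{n_l}$, divided by its value at $a_j$. Put $e_0=H_0$. For $j\ge1$, let $m$ count the boundary and outer roots $r$ with $|r|\lesssim c_j$, and put

$$e_j=H_j\,(z/a_j)^{\lfloor m/2\rfloor}(x/c_j)^{m/2-\lfloor m/2\rfloor}.$$

Let $\lambda_j$ be the linear form in $(X_j,W_j-1)$ that makes $|e_j|^2(1+\lambda_j)$ stationary at $z=a_j$. Its coefficients are infinitesimal.

Given real $\eta>0$, choose a power sum $\Theta$, with exponents in $[0,1]$, such that

$$|\Theta-\min\{W^{-1/2},C_0\}|\le\eta(W-1)^2.$$

To obtain it, write the minimum as $3-2W^{1/4}+(W^{1/4}-1)^2f$, and apply Lemma 4 with $m=3/2$ and $I=(0,1/2)$. The *weight* of the pair is

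$$y_j=W_j^{1/2}|e_j|^2\big(\Theta(W_j)+\lambda_j-3\eta|Z_j|^2\big).$$

**Lemma 7 (Substochasticity).** The weights of any collection of pairs sharing one cluster have sum $\preceq1$.

**Lemma 8 (Domination).** Choose $C_0$ large and then $\eta$ small. For each cluster of $q$, with mass $b'$,

$$T:=\frac1{b'}\int_{\text{cluster}}pq_+\preceq\sum_jb_jy_j.$$

*Proof of Proposition 6, given Lemmas 7 and 8.* Relabel the masses $b_j$ and $b'_k$ in decreasing order, padding with zeros. Let $y_{kj}$ be the weights, with zero for absent pairs. By Lemma 7, the upper-left $K\times J$ block has sum $\preceq\min\{K,J\}$. Summation by parts gives

$$\int pq_+\preceq\sum_{k,j}b'_kb_jy_{kj}\preceq\sum_{K,J}(b'_K-b'_{K+1})(b_J-b_{J+1})\min\{K,J\}=\sum_kb_kb'_k.$$

Apply (3). ∎

## 5 Substochasticity of the Weights

This section proves Lemma 7 by showing that one minus the sum of the weights dominates a square.

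### 5.1 Estimates for One Pair

Let $e^+=H(z/a)^{\lceil m/2\rceil}$, taking $m=0$ for the boundary cluster of $p$. Then $e^+=\prod_\nu(1-\kappa_\nu Z)$ with infinitesimal $\kappa_\nu$. Put $\varepsilon=e^+-e+(\sum\kappa_\nu)Ze$. We claim that

$$e^+-e,\ \varepsilon,\ \operatorname{Im}e=o(|Ze|),\qquad2\operatorname{Re}(e\varepsilon)=\lambda|e|^2+o(|Ze|^2). \tag{9}$$

For $\operatorname{Im}e$, telescope $e-\bar e$ and use $\operatorname{Im}(\kappa Z)=\operatorname{Im}\big(\kappa Z\,\overline{(1-\kappa Z)}\big)$.

If $m$ is even, then $e^+=e$. If it is odd, then $e^+=\tau\varrho e$, where $\tau=(x/c)^{1/2}$ and $\varrho=(1+\mathrm iw/x)/(1+\mathrm iv/c)$. We have $(\tau-1)^2\preceq(\tau^2-1)^2$ and

$$\tau^2-1=\frac vcX,\qquad\frac wx-\frac vc=\frac vc\Big(W-1-\frac wxX\Big).$$

Thus $\tau-1$ and $\varrho-1$ are $o(|Z|)$, and they equal their linear parts up to $o(|Z|^2)$. Since $e+\varepsilon$ is stationary at $a$, the linear part of $2\operatorname{Re}(\varepsilon/e)$ is $\lambda$. This proves (9).

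### 5.2 A Division Estimate

Index the pairs of the collection by $k,l$. Put $\iota=0$ if they share a cluster of $q$, and $\iota=1$ if they share a cluster of $p$. Define $\kappa_{kl}=v_k/(a_l-a_k)$ in the first case and $\kappa_{kl}=v/(z_k-z_l)$ in the second. By (4),

$$\kappa_{kl}Z_k+\kappa_{lk}Z_l=1,\qquad\kappa_{kl}W_k^\gamma W_l^{\iota-\gamma}\ \text{is infinitesimal for }0\le\gamma\le1. \tag{10}$$

Set

$$\beta_0=\frac{1+\iota}2,\quad\pi_k=W_k^{\beta_0}e_k,\quad N_0=1-\sum_k\pi_k,\quad D=|N_0|^2+\sum_kW_k^{1/2}|Z_ke_k|^2.$$

By (R3), if a real power sum $\vartheta$ has exponents in $[1/4,5/4]$ and $\vartheta(1)=0$, then

$$\vartheta(W_k)e_k=O(\sqrt D). \tag{11}$$

Fix $k$ and omit it from single subscripts. Call a tensor *minor* if it is a sum of terms $W^{\pm1/4}o(\sqrt D)$. By (10), each $\kappa_{lk}Z_l\pi_l$ is minor.

Let $\mathbf f$ be the vector with entries

$$f_\nu=\kappa_\nu\prod_{\nu'<\nu}(1-\kappa_{\nu'}Z)-\kappa_\nu e\qquad\text{and}\qquad-\kappa_{kl}\pi_l\quad(l\ne k).$$

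Let $\omega$ be the sum of these entries. Then

$$Z\omega=1-e-\varepsilon-Z\sum_{l\ne k}\kappa_{kl}\pi_l=N_0+(W^{\beta_0}-1)e+\text{minor terms}. \tag{12}$$

**Lemma 9.** For $1/4\le\gamma\le3/4$, we have $W^\gamma\omega=o(\sqrt D)$.

*Proof.* Write $\equiv$ for equality modulo minor terms. Telescoping and (9) give

$$f_\nu\equiv\kappa_\nu Z\sum_{\nu'\ge\nu}f_{\nu'}.$$

By (10), $Z\kappa_{kl}\pi_l\equiv\pi_l$. Also $\kappa_{kl}(1-W_l^\iota)\pi_l$ is minor, by (10) and (11). Hence $\mathbf f\equiv\mathsf EZ\mathbf f$, where $\mathsf E$ is triangular and each entry is an infinitesimal from a single tensor factor.

Take a real $K>1$, and put $\zeta=\mathrm i(K+1)$ and $\mathsf S=\zeta\mathsf E(1+\zeta\mathsf E)^{-1}$. Let $\omega_r$ be the sum of the entries of $\mathsf S^r\mathbf f$. Then $(Z+\zeta)\omega_{r+1}\equiv\zeta\omega_r$. With $Y=(Z+\zeta)/K$ and $d_r=\omega_{r+1}-\omega_r$, this gives

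$$Yd_0\equiv-Z\omega/K,\qquad Yd_{r+1}\equiv(\zeta/K)d_r. \tag{13}$$

Put $V=W/K$ and $\mathcal N(f)=(V^{1/2}+V^{3/2})|f|^2$. Since $\operatorname{Im}Y=1+V$, we have $\mathcal N(f)=\operatorname{Im}(V^{1/2}\bar f\,Yf)$. Completing squares shows that

$$Yf=\sum_\nu V^{\rho_\nu}g_\nu,\quad|\rho_\nu|\le\tfrac14\quad\Longrightarrow\quad\mathcal N(f)\preceq C\sum_\nu|g_\nu|^2,$$

because $V^{1+2\rho_\nu}\preceq V^{1/2}+V^{3/2}$.

Apply this to (13), using (11) and (12). Induction gives $\mathcal N(d_r)\preceq C_rK^{-2}D$, with $C_r$ independent of $K$.

By Cayley–Hamilton, $\omega_r$ is an infinitesimal combination of its predecessors when $r$ is the size of $\mathsf S$. Hence $\omega$ is a bounded combination of the $d_r$ plus an infinitesimal multiple of itself, with bounds independent of $K$. It follows that $\mathcal N(\omega)\preceq CK^{-2}D$, and so

$$(W^{1/2}+W^{3/2})|\omega|^2\preceq CK^{-1/2}D.$$

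Since $K$ is arbitrary, the lemma follows. ∎

### 5.3 Proof of Lemma 7

Insert the identity in (10) into each product $\pi_k\pi_l$, $k\ne l$, and use the first equality in (12):

$$1-N_0^2=\sum_k\big(2\pi_k(e_k+\varepsilon_k)-\pi_k^2+2\pi_kZ_k\omega_k\big). \tag{14}$$

The last term in each summand is $o(D)$ by Lemma 9.

Choose a power sum $\theta$, with exponents in $[1/2,1]$ and $\theta(1)=1$, such that

$$2\theta-\theta^2\ge\min\{1,C_0W^{1/2}\}-\eta W^{1/2}(W-1)^2. \tag{15}$$

For this, write the minimum as $W^{1/2}+W^{1/2}(W^{1/4}-1)f$, and approximate $f$ by Lemma 4 with $m=1/2$ and $I=(0,1/4)$.

Put $\vartheta=\theta-W^{\beta_0}$ and $\chi_k=\vartheta(W_k)e_k$. By (11), (12) and Lemma 9,

$$\chi_kN_0=\vartheta(W_k)(1-W_k^{\beta_0})e_k^2+o(D).$$

We also have $\chi_k\chi_l=o(D)$ for $k\ne l$. Indeed, apply Lemma 4 to $\vartheta/(W^{1/2}-W^{1/4})$ with $m=3/4$. Up to an arbitrarily small multiple of $W^{1/4}|W-1|$, we may assume that all exponents $\beta$ of $\vartheta$ satisfy $|\beta-\beta_0|\le1/4$. After inserting (10), a typical term of $\chi_k\chi_l$ is

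$$(W_k^{1/4}Z_ke_k)\cdot o(1)\,W_l^{\beta-1/4-\iota}\chi_l,$$

which is $o(D)$ by (11).

Set $N=N_0-\sum\chi_k=1-\sum\theta(W_k)e_k$. Combining these estimates with (14) yields

$$1-N^2=\sum_k\big((2\theta-\theta^2)(W_k)e_k^2+2W_k^{\beta_0}e_k\varepsilon_k\big)+o(D).$$

By (9) and (11), the exponent $\beta_0$ here may be replaced by $1/2$.

For $1/2\le\beta\le2$ and any $\eta'>0$, we have $W^\beta\le CW^{1/2}+\eta'W^{1/2}(W-1)^2$. Hence (9) gives $W_k^\beta(\operatorname{Im}e_k)^2=o(D)$. Taking real parts, we obtain

$$1-\sum_k\big((2\theta-\theta^2)(W_k)+W_k^{1/2}\lambda_k\big)|e_k|^2=|N|^2+o(D).$$

Finally, $D=O\big(|N|^2+\sum W_k^{1/2}|Z_ke_k|^2\big)$. The right side is therefore $\succeq-\eta\sum W_k^{1/2}|Z_ke_k|^2$. Together with (15) and the choice of $\Theta$, this gives $\sum y_k\preceq1$. ∎

## 6 Domination by the Weights

This section proves Lemma 8. Write $\psi=\hat q_+$, $\psi^\circ=\hat q^\circ_+$ and $F=\sum b_jy_j-T$. Until Section 6.3, the cluster of $q$ is interior, so that

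$$T=w^{1/2}\int p(x+ws)\psi(s)\,ds,\qquad w\ll x\ll1.$$

In algebraic identities, $x,w$ are indeterminates. In order estimates, they take their actual values.

### 6.1 Modules and Negligible Terms

For each root $r$ of $p$, let $\mathcal L_r$ be the module over $\mathbb B[\mathrm i]$ with the following generators.

| Root | Generators |
|---|---|
| In cluster $j$ (write $\mathcal L_j$) | $x-c_j$ and $w^\beta v_j^{1-\beta}$, $0\le\beta\le1$ |
| Outer | $x,\ w,\ r$ |
| Other | $x-\operatorname{Re}r,\ \operatorname{Im}r,\ w$ |

Exponents have a fixed denominator, divisible by the finitely many denominators used below. The modules are thus finitely generated. Counting roots with multiplicity, put

$$\mathcal M=\mu w^{1/2}\prod_r\mathcal L_r,\qquad\mathcal V=\prod_{j\ge1}\mathcal L_j^{n_j}\prod_{h_0(r)=0}\mathcal L_r.$$

Define $\mathcal V^0$ by restricting each matched factor $\mathcal L_j^{n_j}$ to its elements vanishing at $a_j$. Define $\mathcal M^0$ by replacing the factor $\mathcal V\mathcal V$ of $\mathcal M$ by $\mathcal V^0\mathcal V^0$.

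Choose a real $C_1>0$ with $p_0+C_1v_0^{n_0}\ge\frac12(t+v_0)^{n_0}$ for $t\ge0$. Set $L=(p_0+C_1v_0^{n_0})L_1$ and

$$\Omega=\mu w^{1/2}L(x),\qquad\mathsf U=\Omega\prod_{j\ge1}v_j^{2n_j}U_j\prod_{h_0(r)=0}(|x-r|^2+w^2),$$

where $U_j$ is the function in (6), evaluated at $(X_j,W_j)$.

Every element of $\mathcal M^0$ is $O(\mathsf U)$, by (R2) and (R3) applied to each factor. Comparison with (8) shows that $b_jW_j^{1/2}|Z_je_j|^2\in\mathcal M^0$ for every $j$. For $j=0$ this uses $n_0\ge2$.

**Lemma 10 (Freezing).** Let $\mathcal K$ be a product of modules of roots outside cluster $j$. If $\Pi\in\mathcal K$ vanishes at $a_j$, then $v_j\Pi\in\mathfrak m\mathcal L_j\mathcal K$.

*Proof.* First take $\mathcal K=\mathcal L_r$, and put $d_r=|r-a_j|$. Then $d_r\in\mathcal L_j+\mathcal L_r$, so every $\ell\in\mathcal L_j\cap\mathcal L_r$ lies in $d_r^{-1}\mathcal L_j\mathcal L_r$.

If $r$ belongs to no cluster, then $\Pi$ is affine with bounded slopes. It therefore lies in $\mathcal L_j$, and $v_j\ll d_r$ gives the claim.

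If $r$ belongs to cluster $l$, then $v_jw^\beta v_l^{1-\beta}$ is a bounded multiple of $(v_j+v_l)w^\beta\min\{v_j,v_l\}^{1-\beta}$. By (4), it lies in $\mathfrak m\mathcal L_j\mathcal L_r$. The remaining coefficient of $\Pi$, that of $x-c_l$, is infinitesimal.

For a product, choose in each $\mathcal L_r$ an element whose value at $a_j$ is comparable to $d_r$. Replace the factors one at a time by bounded multiples of these elements. ∎

Call a term *low at $j$* if its cluster-$j$ factor has degree at least one below the maximum. Such a factor contains $v_j$. By Lemma 10, its other factors may be replaced, modulo infinitesimal multiples, by any others with the same value at $a_j$.

For $j\ge1$, put $\hat H_j=\gamma_jH_j\in\mathcal V$, where $\gamma_j>0$ is defined by $\Omega(a_j)\gamma_j^2=b_j$.

In a matched factor, the identity $\alpha\alpha'-\alpha-\alpha'+1=(\alpha-1)(\alpha'-1)$ shows that $W^\beta-1$ is congruent to $\beta(W-1)$, modulo products of elements vanishing at $(0,1)$. Similarly, every monomial reduces to an affine function of $X,W$, which is low. Freezing and Nakayama's lemma give

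$$\begin{aligned}\mathcal M&=\mathcal M^0\oplus\bigoplus_{j\text{ matched}}b_jW_j^{1/2}|e_j|^2\operatorname{span}\{1,X_j,W_j-1\},\\ \mathcal V&=\mathcal V^0\oplus\bigoplus_{j\text{ matched}}\operatorname{span}\{W_j^{1/2}\hat H_j\}.\end{aligned} \tag{16}$$

The sums are direct because values and first derivatives at the matched points determine the additional terms.

Let $\mathcal R:\mathcal M\to\mathcal M^0$ be the projection, extended linearly to bounded coefficients from the second tensor factor. Call $f$ *negligible* if $\mathcal Rf=o(\mathsf U)$. Infinitesimal multiples of elements of $\mathcal M$ are negligible.

**Lemma 11.** The following are also negligible.

1. A product in $\mathcal M$ in which an outer or boundary root contributes $w$.
2. Every element of $\Omega\phi\Pi\mathcal V$, where $\phi\in\mathcal L_j^{n_j}$ has degree at most $n_j-\frac12$, and $\Pi$ lies in the product of the other factors of $\mathcal V$, with $\Pi(a_j)=0$.

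*Proof.* For (1), split the matched factors as above. Terms containing an affine part lie in $\mathfrak m\mathcal M$, by freezing. The remaining term lies in $\mathcal M^0$ and is $o(\mathsf U)$, since $w\ll x$.

For (2), take $\phi$ to be a monomial. By Lemma 10, $g=\phi\Pi$ equals $W_j^\gamma g_0$, where $0\le\gamma\le\frac12$, $g_0\in\mathfrak m\mathcal V$ and $W_j^{2\gamma}g_0\in\mathcal V$. We may assume $\gamma>0$. Then $|g|^2\in\mathfrak m\mathcal V\mathcal V$. Moreover,

$$gW_l^{1/2}\hat H_l=g_0\,(v_l/v_j)^\gamma W_l^{1/2+\gamma}\hat H_l=(W_j^{2\gamma}g_0)(v_j/v_l)^\gamma W_l^{1/2-\gamma}\hat H_l.$$

This lies in $\mathfrak m\mathcal V\mathcal V$, by the middle expression if $v_l\lesssim v_j$, and by the last otherwise.

Let $g^*$ be the component of $g$ in $\mathcal V^0$. It follows that $|g^*|^2\in\mathfrak m\mathcal V\mathcal V$, so $\Omega|g^*|^2=\mathcal R(\Omega|g^*|^2)=o(\mathsf U)$. By (R2), all of $\Omega g^*\mathcal V^0$ is $o(\mathsf U)$. Now use (16). ∎

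### 6.2 An Interior Cluster of $q$

We need one statement over the real numbers. Expressions in it are polynomials in $X$ and power sums in $W$ with nonnegative exponents.

**Lemma 12.** Let $U$ be as in (6), of degree $2n$. Suppose that $G\ge\delta U$ for some $\delta>0$, and that $G(0,1)=0$ in the matched case. Let $\mathbf t$ be a complex vector of degree at most $n$, with $\deg(G-|\mathbf t|^2)\le2n-1$. After appending a zero to $\mathbf t$, for every $\eta>0$ there is a vector $\mathbf g$ of degree at most $n-\frac12$ such that

$$\pm(G-|\mathbf t+\mathbf g|^2)\preceq\eta U.$$

*Proof.* See Appendix B. ∎

In the following steps, $\equiv$ denotes equality modulo negligible terms.

*Step 1: boundary factors.* Replace $\psi$ by $\psi^\circ$. Use Lemma 11(1) to replace $L(x+ws)$ by $L(x)$, and freeze the term containing $C_1v_0^{n_0}$. This gives

$$-T\equiv\Omega\int Q(x+ws)\psi^\circ ds-C_2b_0W_0^{1/2}|e_0|^2,$$

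where the real constant $C_2$ is independent of $C_0$ and $\eta$. Take $C_0\ge C_2$.

Since $W_0=(w/x)(X_0+1)$, we have $1=O(|Z_0|^2)$ and $W_0^2,\lambda_0=o(|Z_0|^2)$. Also $\Theta-C_2\ge-\eta(W-1)^2-C_2C_0^4W^2$. Thus

$$F_0:=b_0y_0-C_2b_0W_0^{1/2}|e_0|^2$$

lies in $\mathcal M^0$ and satisfies $F_0\succeq-C\eta\mathsf U$. Here and below, $C$ is independent of $\eta$.

*Step 2: a reference sum of squares.* Put $h=h_0\prod_{j\ge1}(t-a_j)^{n_j}$. For $f$ of bounded degree and small $\delta>0$, compactness gives

$$\int(\alpha+ws)^2|f(s)|^2\psi^\circ ds\ge\delta(\alpha^2+w^2)\int|f|^2\psi^\circ ds.$$

By (R3), in its version for binary matrix forms [20], the difference is a sum of squared moduli of bilinear forms. Apply this successively to the linear factors of $h$. For all small $\delta>0$, we obtain a vector $\mathbf t$ over $\mathcal V$ with

$$\Omega\int|h(x+ws)|^2\psi^\circ ds=\delta\mathsf U+\Omega|\mathbf t|^2.$$

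Each $p_j-|t-a_j|^{2n_j}$ has degree below $2n_j$. Expanding $Q-|h|^2$ and freezing therefore gives real polynomials $\rho_j(X_j,W_j)$, of degree below $2n_j$, such that

$$F\equiv\delta\mathsf U+\Omega|\mathbf t|^2+\sum_{j\ge1}\Big(\Omega|\hat H_j|^2(\Theta+\rho_j)-3\eta b_jW_j^{1/2}|Z_je_j|^2\Big)+F_0. \tag{17}$$

*Step 3: local corrections.* Let $\mathbf t_j$ be the standard part of $\mathbf t/\gamma_j$, written in $X_j,W_j$. Taking standard parts in Step 2 shows that

$$G_j:=|\mathbf t_j|^2+\Theta+\rho_j=\Theta-\mathcal C[\hat p_j^\circ,\psi^\circ]-C'_j\delta U_j,$$

with real $C'_j$ independent of $\delta,\eta$. By (6), Lemma 12 applies when $\delta$ and $\eta$ are small. It gives

$$G_j=|\mathbf t_j+\mathbf g_j|^2+E_j,\qquad\pm E_j\preceq\eta U_j.$$

Set $\mathbf u=\mathbf t+\sum_{j\ge1}\mathbf g_j\hat H_j$. In each cross term of $|\mathbf u|^2$, freeze the factors outside cluster $j$ by Lemma 11(2). Products involving two different $\mathbf g_j$ are negligible, since neither contains its top power of $X_j$. Thus

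$$\Omega|\mathbf u|^2\equiv\Omega|\mathbf t|^2+\sum_{j\ge1}\Omega|\hat H_j|^2(\Theta+\rho_j-E_j).$$

At a matched point, $\mathbf t_j+\mathbf g_j$ vanishes. By (16), $\mathbf u$ differs from a vector $\mathbf u^*$ over $\mathcal V^0$ by one over $\mathfrak m\mathcal V$. Substituting into (17), and taking $\eta$ small after fixing $\delta$, gives

$$\mathcal RF\succeq\Omega|\mathbf u^*|^2+(\delta-C\eta)\mathsf U\succeq\tfrac12\delta\mathsf U. \tag{18}$$

*Step 4: matched points.* The function $\sum_lb_ly_l$ has value $b_j$ and zero gradient at each matched $a_j$. The corresponding term of $F-\mathcal RF$ is therefore $b_jW_j^{1/2}|e_j|^2$ times

$$\Delta\big(1+\alpha X_j+\alpha'(W_j-1)\big)-\nabla[\hat p_j,\psi]\cdot(X_j,W_j-1),$$

with bounded $\alpha,\alpha'$. By (7) and completion of squares, this expression is $\succeq-\eta'|Z_j|^2$ for every real $\eta'>0$. Together with (18), this proves $F\succeq0$.

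### 6.3 The Boundary Cluster of $q$

Here $x=w$ and $T=w^{1/2}\int p(ws)\psi\,ds$, so only one variable remains. Suppose first that $p$ has a boundary cluster. Write $W=W_0$, and redefine

$$\mathsf U=b_0W^{1/2}(W\mp1)^2(1+W)^{n_0-2}\prod_r(1+w/|r|).$$

The product is over roots outside that cluster, and the minus sign is used in the matched case.

In that case, let $\mathcal R$ subtract $b_0W^{1/2}$ times the affine function of $W$ that removes the value and derivative at $W=1$. Otherwise, let it be the identity.

Factoring $p$ shows that $\mathcal R$ of each coefficient of $w^{1/2}p(ws)$, as a polynomial in $s$, is bounded pointwise by a real multiple of $\mathsf U$. By (R3), replacing $\psi$ by $\psi^\circ$ changes $\mathcal RF$ by $o(\mathsf U)$.

Choose real $S,w_1>0$ with $\operatorname{supp}\psi^\circ\subset[0,S]$ and $Sw_1\le1$. After the replacement, we compare pointwise on $0<w\le w_1$.

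- If $w\lesssim v_0$, then (6) gives $\mathcal RF\ge(\delta-C\eta)\mathsf U$. In the matched case, divide out the double zero at $W=1$ before taking standard parts.
- If $w\gg v_0$, then the standard part of $w^{1/2}p(ws)/\mathsf U$ has coefficient norm bounded away from zero. It is nonpositive on $[0,S]$, since otherwise there would be a boundary cluster of width $\gtrsim w$. Compactness gives $-T\ge\delta\mathsf U$. The other terms contribute at least $-C\eta\mathsf U$.

For small $\eta$, (R3) gives $\mathcal RF\succeq\frac12\delta\mathsf U$, and Step 4 applies unchanged.

If $p$ has no boundary cluster, use only the second comparison, with $\mathsf U=w^{1/2}\sum_k|p^{(k)}(0)|w^k$. This completes Lemma 8, and hence Theorem 2. ∎

## 7 Limits of Conic Representation

This section shows that second-order cones do not suffice, and that the restriction to polynomial trajectories is substantive.

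### 7.1 Block Size

For cubics, the unrelaxed constraint $p\le0$ is second-order cone representable: write $-p=t\sigma_1+(1-t)\sigma_2$ with quadratic sums of squares. Relaxation destroys this property.

**Theorem 13.** For $d\ge3$ and $\epsilon>0$, every conic representation of $\{p\in\mathcal P_d:\Phi(p)\le\epsilon\}$ has a block of size at least $\max\{3,\lfloor d/2\rfloor+1\}$.

*Proof.* The polar of this set is $\epsilon^{-1/2}M$. The cone dual to $M$ consists of the polynomials nonnegative on $[0,1]$. The bound $\lfloor d/2\rfloor+1$ therefore follows from [7, Cor. 3] and [14, Props. 1.6–1.7, Cor. 1.9].

For the bound $3$, let $R$ be the field of Puiseux series. Denote its variable by $v$ in one tensor factor and by $w$ in the other. Take $p=v^{-1/2}(1-t/v)^3$ and $q=w^{-1/2}(1-t/w)^3$. With $W=w/v$,

$$140\Big(\|p_+\|\|q_+\|-\int pq_+\Big)=20-35W^{1/2}+21W^{3/2}-7W^{5/2}+W^{7/2}. \tag{19}$$

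Suppose that this is a sum of squares of tensors of rank at most two. The part of lowest total degree of such a tensor has at most two terms, since three would give a nonsingular triangular $3\times3$ submatrix of its coefficients. As (19) vanishes at $W=1$, it must be a nonnegative combination of expressions $(W^\alpha-W^\beta)^2$.

By convexity, the linear functional $W^\gamma\mapsto(\gamma-3/2)_+$ is nonnegative on each such expression. On (19) it equals $-5$, a contradiction. ∎

### 7.2 Dynamics

**Theorem 14.** Consider $\dot x=Ax+Bu$ in $\mathbb R^n$, with free initial state and polynomial controls of fixed degree. Impose the path constraint $c^\top x\le b$, and suppose that some equilibrium has $c^\top x\ne0$. For $\epsilon>0$, constraint (1) is conic representable if and only if $c^\top A^n=0$.

*Proof.* If $c^\top A^n=0$, the output is a polynomial of bounded degree, and Theorem 2 applies.

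Otherwise, differentiation has a nonzero eigenvalue $\sigma+\mathrm i\omega$ on the space of free outputs. That space contains

$$f(t)=e^{\sigma(t-t_0)}\cos\omega(t-t_0),$$

where $t_0=0$ if $\sigma\le0$, and $t_0=1$ otherwise. Constant outputs are also available.

If (1) were semialgebraic, homogeneity would make $\beta\mapsto\Phi(f-\beta)$ semialgebraic. Its second derivative is twice the measure of $\{f>\beta\}$. For $\beta$ just below $1$, this measure is a positive integer multiple of the local inverse of $s\mapsto e^{-|\sigma|s}\cos\omega s$. That entire function would then be algebraic, and hence polynomial, which is false. ∎

**Remark 15.** The speed and pointing constraints in the 3-DoF landing example of [1] satisfy Assumption 1. Its logarithmic mass bounds do not, so Corollary 3 does not cover that example in full.

## 8 Conclusions

For polynomial trajectories with affine or convex quadratic path constraints, the integrated squared violation bound has an exact representation by canonical cones. When the cost and remaining constraints are also conic representable, the discretized problem is a single semidefinite program. For fixed degrees and dimensions, the violation bounds contribute a size linear in the number of intervals and path constraints, independently of $\epsilon$.

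The proof does not produce a representation of practical size, and we make no claim about solve times. Explicit representations, beginning with cubics, and the sharpness of Theorem 13 remain open.

## Appendix A: Proof of Lemma 5

The expression in the lemma equals $G+\int_{J\cap\{q>0\}}(p-q)^2$, where

$$G=\int_J(1_{p>0}-1_{q>0})p^2.$$

The second summand dominates a positive real multiple of $E$, because its matrix has positive definite standard part. It suffices to prove $G=o(E)$ whenever $p^\circ=q^\circ\ne0$.

Let $\mathcal I$ be the ideal of bounded tensors that are $O(\sqrt E)$. Primes denote quantities derived from $q$. Pairs with $\alpha-\alpha'\in\mathcal I$ are closed under sums and products. They are closed under absolute values and maxima, since $(|\alpha|-|\alpha'|)^2\preceq(\alpha-\alpha')^2$.

For nonnegative pairs, expanding the square of $\alpha^n-\alpha'^n$ shows that

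$$\alpha^n-\alpha'^n\in\mathcal I\quad\Longrightarrow\quad(\alpha-\alpha')\alpha^i\alpha'^j\in\mathcal I\quad(i+j\ge n-1). \tag{20}$$

Applying this to roots gives closure under rational powers at least one.

After subdividing and translating $J$, assume that the only root of $p^\circ$ in $J$ is $0$, of multiplicity $n$. We induct on $n$, treating interior roots before endpoint roots of equal multiplicity.

At an endpoint, put $x=x'=0$. In the interior, let $x,x'$ be the infinitesimal roots of $p^{(n-1)},q^{(n-1)}$. Subtracting their equations gives $\beta(x-x')\in\mathcal I$ with $\beta^\circ\ne0$. By (R1), $x-x'\in\mathcal I$.

Let $a_k$ be the Taylor coefficients of $p$ at $x$, and set

$$w=\max_{k<n}|a_k|^{1/(n-k)},\qquad\hat p(s)=w^{-n}p(x+ws).$$

If $w=0$, put $\hat p=a_ns^n+1$. Define $w'$ and $\hat q$ likewise. Then $a_k-a'_k$ and $w^n-w'^n$ lie in $\mathcal I$. By (20), so do the coefficients of $w^n(\hat p-\hat q)$.

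Let $\hat G,\hat E$ correspond to $\hat p,\hat q$ on $[-S,S]$, or on $[0,S]$ in the endpoint case, for large real $S$. We have just shown that $w^{2n}\hat E=O(E)$.

If $w\ne0$, we claim that $\hat G=O(\hat E)$. This follows from (R1) if the standard parts differ. Otherwise, their common value has degree $n$ and is not a monomial. In the interior case it also has no $s^{n-1}$ term, so all its roots have multiplicity below $n$. In the endpoint case, its multiplicity at $0$ is below $n$. The induction hypothesis applies in both cases. Thus $w^{2n+1}\hat G=o(E)$, which also holds if $w=0$.

Let $P(t)=\int_x^tp^2$. The difference $G-w^{2n+1}\hat G$ is a signed sum, over the sign changes $s'$ of $\hat q$, of terms

$$P(x+ws')-P(x'+w's').$$

Each is an infinitesimal times the average of $p^2$ along the segment between its two arguments. At $x'+w's'$, the polynomial $q$ vanishes, so the value of $p$ lies in $\mathcal I$. Its variation along the segment has coefficients in $\mathcal I$, by (20) and $a_k\in w^{n-k}\mathbb B$ for $k\le n$. Each term is therefore $o(E)$. ∎

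## Appendix B: Proof of Lemma 12

Choose the roots of $G(\cdot,W)$ in the closed upper half-plane continuously in $W\ge0$. This gives $G=|f_W(X)|^2$, with continuous coefficients and constant leading coefficient.

In the matched case, exactly one of these roots reaches the real axis, at $W=1$. Replace it by its conjugate for $W<1$. The Hessian of $G$ at $(0,1)$ is positive definite, so $f_W(0)/(W-1)$ is then continuous.

Let $\chi(W)$ increase continuously from $0$ on $[0,S]$ to $\pi/2$ on $[2S,\infty)$. Consider the vector $(\cos\chi\cdot f_W,\ \sin\chi\cdot\mathbf t)$. Apply a continuously varying plane rotation that makes its $X^n$ coefficient equal to that of $(0,\mathbf t)$, and call the result $\mathbf f$. It equals $(0,\mathbf t)$ for $W\ge2S$, and

$$G-|\mathbf f|^2=\sin^2\chi\,(G-|\mathbf t|^2).$$

From now on, write $\mathbf t$ for $(0,\mathbf t)$. Put $\omega_k=(1+W)^{n-k}$, except that $\omega_0=(W-1)(1+W)^{n-1}$ in the matched case. The coefficient of $X^k$ satisfies $|\mathbf f_k|\le C|\omega_k|$, with $C$ independent of large $S$.

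For $k<n$, use Lemma 4 to choose $\mathbf g_k$, with exponents in $[0,1/2]$, such that

$$|\mathbf t_k+\mathbf g_k-\mathbf f_k|\le S^{-1}|\omega_k|.$$

For $k=0$ in the matched case, apply the lemma to $(\mathbf f_0-\mathbf t_0+\mathbf t_0(1))/(W^{1/4}-1)$, with $m=n-1/4$ and $I=(0,1/4)$.

Set $\mathbf g=\sum_{k<n}\mathbf g_kX^k$. The coefficient of $X^k$ in $G-|\mathbf t+\mathbf g|^2$ is bounded by $CS^{-1}|\omega_{\lfloor k/2\rfloor}\omega_{\lceil k/2\rceil}|$. Arrange these coefficients in a tridiagonal Gram matrix. By (R3),

$$\pm(G-|\mathbf t+\mathbf g|^2)\preceq CS^{-1}\sum_k\omega_k^2X^{2k}\preceq C'S^{-1}U.$$

Take $S$ large. ∎
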